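# An approximate maximum principle for discretized optimal control problems with mixed constraints, with a converse for analytic autonomous constraints

Claude

*Autonomous unpublished manuscript*

We ask when the Karush–Kuhn–Tucker (KKT) costates of a discretized non-convex control problem satisfy the maximum condition of Pontryagin, up to an error that vanishes with the mesh. The dynamics and the mixed constraints have Lipschitz derivatives, the control sets are bounded, and the constraints obey an error bound in the control. Minimizers are local in the state, with a radius independent of the mesh.

(i) Under a range condition implied by a constant rank condition, the error at each node is at most a constant times the weight of the node. This holds for smooth costs and free or uniformly controllable endpoints. It covers Runge–Kutta schemes with positive weights and the Gauss and Radau pseudospectral schemes.

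(ii) For analytic autonomous constraints the range condition is necessary for this to hold in all problems. Without it, there is a problem for which the error of Euler's scheme does not tend to zero even in the mean. In particular, the Mangasarian–Fromovitz condition is not sufficient.

(iii) For Euler's scheme, without the range condition, perturbed multipliers satisfy the maximum condition with error $O(h^{1/2})$ outside at most $h^{-1/2}$ nodes. Here the cost is Lipschitz and the target is any closed set, enlarged by a sufficiently large multiple of the step $h$.

**Keywords:** mixed constraints, approximate maximum principle, constant rank, direct transcription.

## 1. Introduction

Optimal control problems with mixed constraints are usually solved by discretizing them and passing the result to a non-linear programming solver. The multipliers of the solver define a discrete costate, and one checks whether the computed control maximizes the Hamiltonian. Without convexity this check needs a justification, because the maximum principle is false in discrete time.

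For control sets that do not depend on the state, the justification is the *approximate maximum principle*. It goes back to Gabasov & Kirillova (1966) for free endpoints. Mordukhovich (1988) and Mordukhovich & Shvartsman (2004) treated endpoint constraints. They assume that the optimal controls are "proper", a discrete substitute for Lebesgue regularity, and that equalities are relaxed by amounts $\delta$ with $h/\delta\to0$. The second paper also shows that the principle can fail for convex non-smooth costs. Non-smooth endpoint data are studied further in Mordukhovich & Shvartsman (2013).

In continuous time, mixed constraints are handled under full rank, Mangasarian–Fromovitz or bounded slope conditions; see Clarke & de Pinho (2010). Li & Ye (2016) use an error bound together with the weak basic constraint qualification. Andreani *et al.* (2020) adapted the constant rank condition of Janin (1984), so as to allow redundant constraints, and introduced a range inclusion for linear equalities. They present constant rank as an alternative to the Mangasarian–Fromovitz condition, and they ask what it implies for numerical methods.

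On the numerical side, Dontchev *et al.* (2000) prove error estimates under full rank and coercivity. The costate mappings of Hager (2000), Benson *et al.* (2006) and Gong *et al.* (2008) relate the KKT system to the adjoint equation and to stationarity in the control. Moreira & de Oliveira (2026) give a minimal condition for passing to the limit in the asymptotic *weak* maximum principle, which contains no maximum condition. We know of no approximate maximum principle for non-convex problems with dependent mixed constraints.

In this work the two regularity conditions are shown to behave differently under discretization. What matters is a feature of the condition of Andreani *et al.* (2020) that is absent from Janin's: the active gradients have the same rank with respect to the control as with respect to state and control together. We call the uniform version of this property the range condition. Under the standing assumptions listed in the abstract, we prove three results.

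- Under the range condition, with free or uniformly controllable endpoints, the KKT costate is unique and satisfies the maximum condition at every node with error $O(h)$ (Theorem 4.1). No convexity, coercivity or linear independence of the mixed constraints is used.
- For analytic autonomous constraints there is a dichotomy. Either the range condition holds, or the mean error fails to tend to zero for some problem with a free endpoint (Theorem 4.2).
- For Euler's scheme, a weaker principle with perturbed multipliers and a few exceptional nodes needs no range condition, controllability or properness (Theorem 5.1). Its exponent $1/2$ cannot be raised.

Section 2 contains the preliminaries and Section 3 the technical lemmas. KKT multipliers are studied in Section 4 and perturbed multipliers in Section 5.

## 2. Preliminaries

### 2.1. *Notation*

We write $z=(x,u)$, and $\nabla$ is the derivative with respect to $z$. The positive and negative parts of a vector $b$ are $b^+$ and $b^-$. The subvector of $g$ with indices in $J$ is $g_J$. The limiting subdifferential and normal cone are $\partial$ and $N_S$. For their calculus see Mordukhovich (2006).

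### 2.2. *Problem statement*

Consider the problem

$$
\begin{array}{ll}
\text{minimize}& l(x(1))\\
\text{subject to}& \dot x=f(t,x,u,v),\quad g(t,x,u,v)\le0,\quad v\in V,\\
& x(0)=x^0,\quad x(1)\in S\subset\mathbb R^n .
\end{array}\tag{P}
$$

An equality constraint is entered in $g$ as two opposite inequalities, and $E$ is the set of indices that arise in this way. Put $U(t,x,v)=\{u:g(t,x,u,v)\le0\}$. The set of active indices at a point is denoted by $I$.

A *scheme* consists of nodes $t_k$, weights $w_k>0$ with sum one, and coefficients $a_{kj}$, where $0\le k,j<N$. Writing $f_k=f(t_k,x_k,u_k,v_k)$, and similarly $g_k$, the discrete problem is

$$
\begin{array}{ll}
\text{minimize}& l(x_N),\qquad x_N:=x^0+\sum_jw_jf_j,\\
\text{subject to}& x_k=x^0+\sum_ja_{kj}w_jf_j,\quad g_k\le0,\quad v_k\in V\quad(k<N),\qquad x_N\in S.
\end{array}\tag{$P_N$}
$$

We set

$$
h=\max_jw_j,\qquad \theta=\max_k\sum_{j\ge k}|a_{kj}|w_j ,
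$$

and consider families of schemes in which $|a_{kj}|\le A$ and $h+\theta\to0$.

Euler's scheme has $w_k=h=1/N$, $t_k=kh$, $a_{kj}=1$ for $j<k$ and $a_{kj}=0$ otherwise. For a fixed Runge–Kutta method with positive weights, the nodes are the stages. Then $a_{kj}$ is $1$ for earlier steps, $0$ for later steps and bounded within a step. Merging nodes that share a control, as in the trapezoidal and Hermite–Simpson rules, preserves the required bounds. Pseudospectral schemes are treated in Lemma 3.5.

A triple $(x,u,v)$ is *admissible* if it satisfies all constraints of $(P_N)$ except possibly $x_N\in S$. It is *feasible* if it satisfies that one too. A feasible triple is an *$\varepsilon$-local minimizer* if it is optimal among feasible triples with $\max_{k\le N}|x_k'-x_k|\le\varepsilon$.

Let $H=p\cdot f+\lambda\cdot g$, and let $H_k$ denote evaluation at node $k$ with multipliers $p_k,\lambda_k$. The discrete adjoint equation is

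$$
p_j=p_N+\sum_ka_{kj}w_k\nabla_xH_k,\qquad j<N. \tag{2.1}
$$

Exchanging sums shows that, if $\xi_k=\sum_ja_{kj}w_j\phi_j$ and $\xi_N=\sum_jw_j\phi_j$, then

$$
p_N\cdot\xi_N=\sum_kw_k\,(p_k\cdot\phi_k-\nabla_xH_k\cdot\xi_k). \tag{2.2}
$$

The *defect* in the maximum condition at node $k$ is

$$
\Delta_k=\sup\{p_k\cdot(f(t_k,x_k,u,v)-f_k):\ v\in V,\ u\in U(t_k,x_k,v)\}\ge0 .
$$

### 2.3. *Basic hypotheses*

Fix an open set $\Omega\subset\mathbb R^n$ of states. Hypotheses (H1) and (H2) are always in force. Hypothesis (H3) is not used in Section 5.

**(H1)** $V$ is compact. The functions $f,g$ are continuous in $v$ and differentiable in $z$. On bounded sets, $f,g,\nabla f,\nabla g$ are bounded and Lipschitz in $z$, uniformly in $(t,v)$.

**(H2)** For each compact $X\subset\Omega$, the sets $U(t,x,v)$ with $x\in X$ are uniformly bounded.

**(H3)** $S$ is given by finitely many conditions $c_i(x)\le0$ or $c_i(x)=0$. The functions $l$ and $c_i$ have locally Lipschitz derivatives.

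Under (H3), *KKT multipliers* are triples $(p,\lambda,\mu)$ satisfying (2.1) and

$$
\nabla_uH_k=0,\qquad\lambda_k\le0,\qquad\lambda_k\cdot g_k=0,\qquad -p_N=l'(x_N)+c'(x_N)^T\mu ,
$$

with $\mu_i\ge0$ and $\mu_ic_i(x_N)=0$ for the endpoint inequalities.

### 2.4. *Regularity conditions*

**Definition 2.1.** Each condition below requires that, for every compact $X\subset\Omega$, there be $\kappa,\rho>0$ such that the stated property holds at all $(t,z,v)$ with $x\in X$, $v\in V$ and $g(t,z,v)\le0$.

**(EB)** *Error bound.* If $|z'-z|\le\rho$, then $\operatorname{dist}(u',U(t,x',v))\le\kappa|g(t,z',v)^+|$.

**(RC)** *Range condition.* There is a matrix $K$ with $|K|\le\kappa$ and $\nabla_xg_I+\nabla_ug_IK=0$.

**(CRC)** *Constant rank condition.* For each $J$ with $E\subset J\subset I$, the matrices $\nabla_ug_J(t,\cdot,v)$ and $\nabla g_J(t,\cdot,v)$ have one and the same rank throughout a neighbourhood of $z$. The non-zero singular values of $\nabla_ug_J(t,z,v)$ are at least $1/\kappa$.

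By transposition, RC is equivalent to

$$
|\nabla_xg^T\nu|\le\kappa|\nabla_ug^T\nu|\quad\text{for all }\nu\text{ supported in }I. \tag{2.3}
$$

The bounded slope condition asks for (2.3) only when $\nu\ge0$. For equalities, CRC is essentially the condition of Andreani *et al.* (2020), imposed at all feasible points, except that the rank may now vary with $t$.

When $g$ and $\nabla g$ are continuous in all variables, the Mangasarian–Fromovitz condition in $u$ implies EB (Robinson, 1976). We often use the following consequence of EB:

$$
\operatorname{dist}(u,U(t,x',v))\le C|x'-x|\qquad\text{if }u\in U(t,x,v),\ x\in X,\ |x'-x|\le\rho. \tag{2.4}
$$

**Definition 2.2.** Assume (H3). Given a feasible triple and $\gamma>0$, let $J_N=\{i:|c_i(x_N)|\le\gamma\}$. The triple is *$\gamma$-controllable* if, for each $d\in\mathbb R^{J_N}$, there are $\zeta_k=(y_k,\omega_k)$ with $|\zeta_k|\le|d|/\gamma$ such that

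$$
y_k=\sum_ja_{kj}w_j\nabla f_j\zeta_j,\qquad c_{J_N}'(x_N)\sum_jw_j\nabla f_j\zeta_j=d,
$$

and $(\nabla g_k\zeta_k)_i=0$ whenever $(g_k)_i\ge-\gamma$. The condition is void if $S=\mathbb R^n$.

Below, $C$ and the constants in $O(\cdot)$ may depend on the data and on $X,A,\gamma,\varepsilon$. They do not otherwise depend on the scheme or the triple. The hypotheses are applied on a compact neighbourhood of $X$ in $\Omega$.

### 2.5. *Auxiliary results from the literature*

**Theorem 2.1.** A local minimizer of a $C^1$ non-linear program satisfies the KKT conditions in either of the following cases.

(a) Near the point, the distance to the feasible set is at most a constant times the constraint violation.

(b) Every family consisting of all equality gradients and some active inequality gradients has constant rank near the point.

Case (a) is classical. Case (b) is the relaxation of Janin's theorem due to Minchenko & Stakhovski (2011).

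**Theorem 2.2** (Łojasiewicz, 1965). If $b$ is in the closure of a semianalytic set $Z$, there is a real analytic curve $r\mapsto b(r)$, defined near $0$, with $b(0)=b$ and $b(r)\in Z$ for $r>0$.

**Theorem 2.3** (Bárány & Grinberg, 1981). Let $D_0,\dots,D_{N-1}$ be subsets of the unit ball of $\mathbb R^m$ with $0\in\operatorname{co}D_k$. There are $d_k\in D_k$ such that $|d_0+\dots+d_k|\le2m$ for every $k$.

## 3. Auxiliary technical results

In the first three lemmas, $(t,v)$ is fixed and omitted.

**Lemma 3.1.** CRC implies RC and EB.

*Proof.* Equality of ranks gives $\operatorname{range}\nabla_xg_I\subset\operatorname{range}\nabla_ug_I$. The solution $K$ of least norm is bounded, by the assumption on singular values. This is RC. Let $M$ bound $|(\xi,K\xi)|/|\xi|$.

Let $z$ be feasible and let $x'$ be near $x$. Minimize $|x_1-x'|+|z_1-z|/(2M)$ over feasible $z_1$. A minimizer satisfies $|z_1-z|\le2M|x'-x|$. Suppose that $\xi=x'-x_1\ne0$. By the rank theorem, there is a curve from $z_1$ with velocity $(\xi,K\xi)$ along which the constraints active at $z_1$ vanish. It is feasible for small times and lowers the function, which is impossible. Hence $x_1=x'$, and (2.4) holds.

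For $z'$ near $z$, let $u''$ be a point of $U(x')$ nearest to $u'$. By (2.4), $d=|u'-u''|$ is small. Theorem 2.1(b) gives

$$
u'-u''=\nabla_ug_J(x',u'')^T\nu,
$$

where $J\supset E$ consists of active indices and $\nu_i\ge0$ off $E$. Take $J$ minimal. The gradients indexed by $J\setminus E$ are then independent modulo those indexed by $E$. So the solution $\nu$ of least norm has the same components off $E$, and it satisfies $|\nu|\le\kappa d$. By Taylor's formula,

$$
d^2\le\nu\cdot g_J(z')+Cd^3\le Cd\,|g(z')^+|+Cd^3 .
$$

For small $d$ this is EB. □

**Lemma 3.2.** Assume EB. Let $z$ be feasible and let $\lambda\ge0$ be supported in $I$. There is $\lambda'\ge0$, supported in $I$, with $\nabla g^T\lambda'=\nabla g^T\lambda$ and $|\lambda'|\le\kappa|\nabla_ug^T\lambda|$.

*Proof.* Let $\zeta=(\xi,\omega)$. Apply EB at $z+s\zeta$, divide by $s$ and let $s\downarrow0$. This gives $\omega'$ with $\nabla g_I(\xi,\omega')\le0$ and $|\omega'-\omega|\le\kappa|(\nabla g_I\zeta)^+|$. Therefore

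$$
\lambda\cdot\nabla g\,\zeta\le\lambda\cdot\nabla_ug\,(\omega-\omega')\le\kappa|\nabla_ug^T\lambda|\,|(\nabla g_I\zeta)^+| .
$$

The right side is the support function of the compact convex set of all $\nabla g^T\lambda'$, with $\lambda'\ge0$ supported in $I$ and bounded as stated. Hence $\nabla g^T\lambda$ lies in that set. □

RC involves only the constraints that are exactly active, so a nearly active one may block the direction $(\xi,K\xi)$ after an arbitrarily short distance. The next lemma overcomes this.

**Lemma 3.3.** Assume EB and RC. There are $C,r_0>0$ such that, for each feasible $z$ with $x\in X$ and each $|\xi|\le r_0$, there is $\omega$ with

$$
|\omega|\le C|\xi|,\qquad g(x+\xi,u+\omega)\le0,\qquad g_i(x+\xi,u+\omega)\ge-C|\xi|^2\quad(i\in I).
$$

*Proof.* Let $e$ be a unit vector. For $s$ in a fixed small interval around $0$, put

$$
m(s)=\min\Big\{|u'-u|^2-\sum_{i\in I}g_i(x+se,u'):\ u'\in U(x+se)\Big\}.
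$$

By (H2) and (2.4), $m$ is finite and continuous. Moreover, $m\ge0=m(0)$.

Let $u_s$ be a minimizer, and take $K$ from RC at $(x+se,u_s)$. For small $|r|$, the point $(x+(s+r)e,u_s+rKe)$ violates the constraints by at most $Cr^2$. By EB it becomes feasible after a change of at most $Cr^2$ in the control. Consequently, for some $b_s$,

$$
m(s+r)\le m(s)+b_sr+C_1r^2 .
$$

How small $|r|$ must be depends on $s$, but $C_1$ does not depend on $s$, $e$ or $z$.

Thus $m(s)-C_1s^2$ has a local affine majorant touching it at every point. Such a continuous function is concave. Otherwise, after subtracting a chord, it would have a minimum on some interval that is lower than the values at both ends. It would be constant near the leftmost minimum point, a contradiction.

Since $m\ge0=m(0)$, we have $b_0=0$. Concavity gives $m(s)\le C_1s^2$. For $\xi=se$, take $\omega=u_s-u$. □

We next record a Gronwall inequality for the schemes. Let $T=(|a_{kj}|w_j)$, $s_k=\sum_{j<k}w_j$ and $\|b\|_\beta=\max_ke^{-\beta s_k}|b_k|$. Splitting the sum at $j=k$ gives

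$$
\|Tb\|_\beta\le(A/\beta+\theta e^\beta)\|b\|_\beta .
$$

Hence, for any given $L$, the choice $\beta=4LA$ yields

$$
\|LT\|_\beta\le\tfrac12\qquad\text{for all sufficiently small }\theta. \tag{3.1}
$$

A triple has *residual at most $r$* if, for all $k$, it has $v_k\in V$, it satisfies the state equation up to an error $r$, and $\operatorname{dist}(u_k,U(t_k,x_k,v_k))\le r$. Distances between triples are measured by $\max_k|z_k'-z_k|$. The proof below uses the classical iterations of Filippov and Lyusternik.

**Lemma 3.4.** Assume EB. There are $C,r_1>0$ such that the following holds when $r\le r_1$ and $h+\theta$ is small.

(a) A triple with states in $X$ and residual at most $r$ is within $Cr$ of an admissible triple with the same $v$.

(b) Let $(z,v)$ be $\gamma$-controllable, with states in $X$. Let $(z',v')$ have residual at most $r$, and let $|c_{J_N}(x_N')-c^*|\le r$. Suppose that $|z_k'-z_k|\le r_1$ and $v_k'=v_k$ for all $k$, except that at one node $j$ only $|x_j'-x_j|\le r_1$ is required. Then $(z',v')$ is within $Cr$ of an admissible triple with the same $v'$ whose endpoint satisfies $c_{J_N}=c^*$.

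*Proof.* (a) Alternate two operations. First replace each $u_k$ by a nearest point of $U(t_k,x_k,v_k)$. Then replace each $x_k$ by the right side of the state equation. The first changes are $O(r)$. By (2.4), each later change of $u_k$ is at most $C$ times the preceding change of $x_k$. So each vector of state changes is bounded componentwise by $LT$ applied to the previous one, for a fixed $L$. By (3.1) the changes decrease geometrically, and their sum is $O(r)$.

(b) By (a) we may suppose that $(z',v')$ is admissible. Let $d=c^*-c_{J_N}(x_N')$, and add to $z'$ the variation $\zeta$ of Definition 2.2. At node $j$, take instead the feasible control nearest to $u_j'$.

At the other nodes, the derivatives at $z_k'$ and $z_k$ differ by $O(r_1)$, and the constraints with $(g_k)_i<-\gamma$ remain negative. Node $j$ contributes $O(w_j|d|)$ to the state equations. So the new residual and the new endpoint error are $O((r_1+h)|d|)$.

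Applying (a) again gives an admissible triple at distance $O(|d|)$ whose endpoint error is at most $|d|/2$, if $r_1$ and $h$ are small. Iterate. The total displacement is $O(r)$, so all the estimates remain valid. □

**Lemma 3.5.** For collocation at the $N$ Gauss or Radau points of the whole interval, $|a_{kj}|\le3$, and $h+\theta\to0$ as $N\to\infty$.

*Proof.* Rescale to $[-1,1]$ and order the nodes increasingly. Here $a_{kj}w_j=\int_{-1}^{t_k}\ell_j$, where the $\ell_j$ are the Lagrange polynomials. The quadrature is exact in degree $2N-2$. Hence $w_j=\int\ell_j^2>0$, and $\int\ell_jq=w_jq(t_j)$ for $\deg q<N$. It follows that

$$
a_{kj}=(\Pi\chi)(t_j),
$$

where $\chi$ is the indicator of $[-1,t_k]$ and $\Pi$ is the $L^2$ projection onto polynomials of degree less than $N$.

Put

$$
R_s\phi(t)=\frac1\pi\int_0^\pi\phi\big(ts+\sqrt{1-t^2}\sqrt{1-s^2}\cos\vartheta\big)\,d\vartheta .
$$

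The product formula for Legendre polynomials reads $R_sP_i(t)=P_i(s)P_i(t)$. Since $\sum_{i<N}(2i+1)P_i=P_N'+P_{N-1}'$, we obtain

$$
\Pi\phi(t)=\tfrac12\int_{-1}^1(P_N+P_{N-1})'(s)\,R_s\phi(t)\,ds ,
$$

first for polynomials and then for bounded Borel functions.

For $|t|<1$, the number $R_s\chi(t)\in[0,1]$ is a monotone function of $(t_k-ts)/\sqrt{1-s^2}$. The derivative of this expression in $s$ has the sign of $t_ks-t$. So $s\mapsto R_s\chi(t)$ has variation at most $2$. The function $(P_N+P_{N-1})/2$ is bounded by $1$ and vanishes at $-1$. Integration by parts gives $|\Pi\chi|\le3$.

The quadrature measures converge weakly to Lebesgue measure, so $h\to0$. If $\deg q<N$, then

$$
\sum_jw_j(a_{kj}-q(t_j))^2=\|\Pi(\chi-q)\|_2^2\le\|\chi-q\|_2^2 .
$$

For fixed $q$, this gives, uniformly in $k$,

$$
\sum_{j\ge k}|a_{kj}|w_j\le\sqrt2\,\|\chi-q\|_2+\int_{t_k}^1|q|+o(1)\le2\sqrt2\,\|\chi-q\|_2+o(1).
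$$

Finitely many polynomials approximate all the indicators to any given accuracy in $L^2$. Hence $\theta\to0$. □

## 4. The maximum condition for KKT multipliers

We begin with a linear problem that satisfies the Mangasarian–Fromovitz condition and whose discrete costates have the wrong limit. The mechanism, a grid that misses a kink, is that of the non-smooth examples of Mordukhovich & Shvartsman (2004). Here the kink is produced by the constraints.

**Example 4.1.** Let $\Omega=\{(x,y):|x|<2\}$ and consider

$$
\begin{array}{ll}
\text{minimize}& y(1)\\
\text{subject to}& \dot x=v\in\{0,1\},\quad \dot y=u,\quad (x,y)(0)=(-1/3,0),\\
& x-u\le0,\quad -x-u\le0,\quad u-2\le0 .
\end{array}
$$

The unique solution has $u=|x|$, with $v=1$ until $t=1/3$ and $v=0$ afterwards.

Apply Euler's scheme with $N=3j+1$. Then $x_k\in-h/3+h\mathbb Z$. The control with $v_k=1$ for $k<j$ and $v_k=0$ afterwards minimizes every $|x_k|$, so it is globally optimal with $u_k=|x_k|$. These solutions converge to the continuous one.

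Only the second constraint is active, so the multipliers are unique. The $x$-component of the costate is $1-t_{k+1}$. Thus

$$
\Delta_k=1-t_{k+1}\qquad\text{for all }k\ge j .
$$

At $x=u=0$ the active gradients have rank one in $u$ and rank two in $(x,u)$, so RC fails.

### 4.1. *Sufficiency of the range condition*

**Theorem 4.1.** Assume (H1)–(H3), and either CRC or, more generally, EB and RC. Fix a compact $X\subset\Omega$ and $A,\gamma,\varepsilon>0$. There are $C,h_0>0$ with the following property. For every scheme with $|a_{kj}|\le A$ and $h+\theta\le h_0$, and every $\gamma$-controllable $\varepsilon$-local minimizer of $(P_N)$ with states in $X$:

(i) KKT multipliers exist, $p$ and $\mu$ are unique, and $\lambda$ can be chosen so that $|p_k|+|\lambda_k|+|\mu|\le C$ for all $k$;

(ii) $\Delta_j\le Cw_j$ at every node $j$.

*Proof.* (i) Freeze $v$. In Lemma 3.4(b), take for $c^*$ the vector nearest to $c_{J_N}(x_N')$ that obeys the endpoint constraints. Together with EB, this gives a local error bound for the non-linear program. By Theorem 2.1(a) it has multipliers. If $w_k\pi_k$ is the multiplier of the $k$th state equation, put $p_j=p_N+\sum_ka_{kj}w_k\pi_k$. Stationarity in $x_k$ reads $\pi_k=\nabla_xH_k$, which gives (2.1).

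Apply (2.2) to a variation from Definition 2.2, and put $y_N=\sum_jw_j\nabla f_j\zeta_j$. We find

$$
p_N\cdot y_N=-\sum_kw_k\lambda_k\cdot\nabla g_k\zeta_k=0 .
$$

Hence $\mu\cdot d=-l'(x_N)\cdot y_N$ for all $d$. So $\mu$ and $p_N$ are unique and bounded.

By Lemma 3.2 we may suppose, without changing $p$, that $|\lambda_k|\le\kappa|\nabla_uf_k^Tp_k|$. Then $|\nabla_xH_k|\le L|p_k|$ for a fixed $L$. The numbers $m_j=w_j|p_j|$ therefore satisfy $m\le|p_N|w+LT^Tm$. By (3.1), the vector $(\mathrm{Id}-LT)^{-1}\mathbf 1$ is positive with bounded entries. Taking the scalar product with it gives $\sum_jm_j\le C|p_N|$. Now (2.1) gives $|p_j|\le C|p_N|$.

By (2.3), the difference of two sets of multipliers also satisfies $|\nabla_xH_k|\le L|p_k|$, and it has $p_N=0$. So $p$ is unique.

(ii) Fix $j$, $\tilde v\in V$ and $\tilde u\in U(t_j,x_j,\tilde v)$. Put $D=f(t_j,x_j,\tilde u,\tilde v)-f_j$.

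*Step 1: a feedback.* Let $0<r\le r_0$. At node $k$, apply Lemma 3.3 to the vectors $\pm re_i$, where $e_i$ are the coordinate vectors. Call the results $\omega_{ki}^\pm$, and define

$$
\varphi_k(\xi)=r^{-1}\sum_i(\xi_i^+\omega_{ki}^++\xi_i^-\omega_{ki}^-).
$$

The Lipschitz constant of $\varphi_k$ is bounded independently of $r$. If $\sum_i|\xi_i|\le r$, then $\zeta=(\xi,\varphi_k(\xi))$ is a convex combination of $0$ and the points $(\pm re_i,\omega_{ki}^\pm)$. Taylor's formula at those points gives

$$
(g_k+\nabla g_k\zeta)_i\le Cr^2\ \text{ for all }i,\qquad |(\nabla g_k\zeta)_i|\le Cr^2\ \text{ for active }i. \tag{4.1}
$$

By (3.1) and the contraction principle, the system

$$
\xi_k=a_{kj}w_jD+\sum_ia_{ki}w_i\nabla f_i\,(\xi_i,\varphi_i(\xi_i))
$$

has a solution. The $\ell^1$ norm of each $\xi_k$ is at most $C_1w_j$, with $C_1$ independent of $r$. Choose $r=C_1w_j$. Define $\xi_N$ by the same formula with all coefficients $a$ equal to one.

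*Step 2: a feasible competitor.* Add to $(\xi_k,\varphi_k(\xi_k))$ the variation of Definition 2.2 for $d=-c_{J_N}'(x_N)\xi_N$. The sum $\zeta_k$ is $O(w_j)$, and it still satisfies (4.1) when $h$ is small.

Consider the triple $(z_k+\zeta_k,v_k)$, modified at node $j$ by using $\tilde v$ and the feasible control nearest to $\tilde u$. By (2.4), this control is $\tilde u+O(w_j)$. By (4.1) and EB, the residual is $O(w_j^2)$. The value of $c_{J_N}$ at the endpoint is $c_{J_N}(x_N)+O(w_j^2)$.

Apply Lemma 3.4(b) with $c^*=c_{J_N}(x_N)$. For small $h$ it gives a feasible triple $(z',v')$ whose states are within $\varepsilon$ of the original ones. For $k\ne j$ we have $z_k'-z_k=\zeta_k+O(w_j^2)$.

*Step 3: comparison.* Apply (2.2) with $\phi_k=f_k'-f_k$. For $k\ne j$, the identity $\nabla_uH_k=0$ and (4.1) give

$$
p_k\cdot\phi_k-\nabla_xH_k\cdot(x_k'-x_k)=-\lambda_k\cdot\nabla g_k(z_k'-z_k)+O(w_j^2)=O(w_j^2).
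$$

For $k=j$ the left side is $p_j\cdot D+O(w_j)$. Since $c_{J_N}$ is unchanged,

$$
p_N\cdot(x_N'-x_N)=l(x_N)-l(x_N')+O(w_j^2).
$$

Therefore

$$
0\ge l(x_N)-l(x_N')=w_j\,p_j\cdot D+O(w_j^2).
$$

Divide by $w_j$ and take the supremum over $(\tilde u,\tilde v)$. □

**Remark 4.1.** The order is exact. For $\dot x=v\in\{-1,1\}$, $x^0=0$, $l=x^2$ and Euler's scheme with odd $N$, a minimizer has $|x_N|=h$ and $\max_k\Delta_k=4h$.

**Example 4.2.** Let $b>0$ be smooth, and write $|u_1|+|u_2|+|u_3|\le b(x)$ as eight inequalities. Four are active at each vertex, so full rank fails. The only linear relation among their $u$-gradients has coefficients with sum zero, so it also annihilates their $x$-gradients. Hence CRC holds.

### 4.2. *Necessity of the range condition*

**Theorem 4.2.** Let $g=g(x,u)$ be real analytic and independent of $(t,v)$, and let it satisfy (H2) and EB on $\Omega$. Consider all problems (P) with these mixed constraints that satisfy (H1) and (H3). They may have further state variables that do not enter $g$. The following are equivalent.

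(a) RC holds.

(b) The conclusion of Theorem 4.1 holds for all these problems.

(c) For each of these problems with a free endpoint, the following is true. Take any sequence of $\varepsilon$-local minimizers of Euler discretizations, with $N\to\infty$, fixed $\varepsilon$, and bounded states whose $x$-components lie in a compact subset of $\Omega$. Then KKT multipliers can be chosen so that $h\sum_k\Delta_k\to0$.

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. We construct a problem that violates (c).

*Step 1: an analytic arc.* By (2.3), there are feasible points $z_i$ over a compact subset of $\Omega$, and unit vectors $\nu_i$ supported on their active indices, with $|\nabla_xg^T\nu_i|>i|\nabla_ug^T\nu_i|$. Along a subsequence the active set is a fixed set $I$, and some signed coordinate vector $e$ satisfies $e\cdot\nabla_xg^T\nu_i\ge|\nabla_xg^T\nu_i|/\sqrt n$.

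Consider the semianalytic set of $(z,\nu,\tau)$ defined by

$$
g\le0,\quad g_I=0,\quad \operatorname{supp}\nu\subset I,\quad|\nu|=1,\quad e\cdot\nabla_xg^T\nu>0,\quad|\nabla_ug^T\nu|\le\tau\,e\cdot\nabla_xg^T\nu .
$$

Its closure contains a point with $\tau=0$ and $x\in\Omega$. By Theorem 2.2 and an affine change of parameter, there is an arc $(\bar z(t),\nu(t),\tau(t))$, analytic on $[1/2,1]$, that lies in this set for $t<1$ and has $\tau(1)=0$. We may suppose that $\bar x(t)\in\Omega$. Along the arc put

$$
\alpha=e\cdot\nabla_xg^T\nu,\qquad\beta=\nabla_ug^T\nu,\qquad\pi(t)=\int_t^1\alpha,\qquad F=\beta/\pi .
$$

If $\alpha$ vanishes to order $m\ge0$ at $t=1$, then $\pi$ vanishes to order $m+1$. Since $|\beta|\le\tau\alpha$, the function $\beta$ vanishes at least to that order. So $F$ is analytic on $[1/2,1]$. Write $\pi_*=\pi(1/2)>0$, and put $\bar x(t)=\bar x(1/2)$ for $t<1/2$.

*Step 2: the problem.* Let $G,M\ge1$, and put

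$$
\psi=-\sum_{i\in I}g_i,\qquad L(t,z)=\psi(z)+M|z-\bar z(t)|^2 .
$$

Minimize $y(1)$ subject to $g\le0$, $v\in\{-1,1\}$, $(x,y)(0)=(\bar x(1/2),0)$ and

$$
(\dot x,\dot y)=\begin{cases}(Gve,\ 0),&t<1/2,\\ \big(\dot{\bar x}(t)-[F(t)\cdot(u-\bar u(t))]\,e,\ \ L(t,z)\big),&t\ge1/2.\end{cases}
$$

Use Euler's scheme with $N\equiv2\pmod4$. Fix $\varepsilon>0$ such that the closed $3\varepsilon$-neighbourhood of the arc $\bar x$ lies in $\Omega$. Minimize over admissible triples with $|x_k-\bar x(t_k)|\le2\varepsilon$ for all $k$. This set is compact, and Step 3 shows that it is non-empty.

From now on, $C$ and $O(\cdot)$ are independent of $G$ and $M$. Estimates are asserted for $N$ beyond a threshold that may depend on them. Sums run over $N/2\le k<N$. Put

$$
\delta z_k=z_k-\bar z(t_k),\qquad\Psi=h\sum\psi(z_k)\ge0,\qquad Q=h\sum|\delta z_k|^2 .
$$

The cost is $\Psi+MQ$, and

$$
\delta x_{N/2}=se,\qquad\delta x_{k+1}=\delta x_k-h\,[F(t_k)\cdot\delta u_k]\,e+O(h^2). \tag{4.2}
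$$

Here $s/(Gh)$ is a sum of an odd number of signs. Thus

$$
|s|\ge Gh. \tag{4.3}
$$

*Step 3: the cost has a kink at $s=0$.* Let $s_k=e\cdot\delta x_k$. By (4.2), $\delta x_k=s_ke+O(h)$, and

$$
\begin{aligned}
\pi(t_{k+1})s_{k+1}-\pi(t_k)s_k&=-h\big(\alpha(t_k)s_k+\beta(t_k)\cdot\delta u_k\big)+O(h^2)\\
&=-h\,\nu(t_k)\cdot g(z_k)+O(h|\delta z_k|^2+h^2).
\end{aligned}
$$

Sum this, using $\pi(1)=0$ and $|\nu\cdot g|\le\psi$. We get

$$
\pi_*|s|\le\Psi+C_2Q+Ch. \tag{4.4}
$$

Now take alternating signs $v_k$ on the first half, and on the second half the feasible controls nearest to $\bar u(t_k)$. By (2.4) and Gronwall's inequality, this triple lies in the tube and has cost at most $C_{G,M}h$.

So for a minimizer, $\Psi$, $Q$ and $s$ tend to zero. By (4.2), so does $\max_{k\ge N/2}|\delta x_k|$. The cost depends on the first half only through $s$. Reordering the signs there, and choosing any feasible $u_k$, we may suppose that $|x_k-\bar x(t_k)|\le|s|$ for $k<N/2$. For large $N$ we thus have an $\varepsilon$-local minimizer.

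*Step 4: bounds.* Fix $k\ge N/2$. Replace $u_k$ by the feasible control nearest to $\bar u(t_k)$, which makes $L$ at this node $o(1)$. Then replace each later control in turn by the nearest feasible one. By (2.4), the later points move by $O(h)$. The later cost therefore changes by at most

$$
Ch\,(1+M\sqrt Q+Mh)=O(h).
$$

Optimality gives $L(t_k,z_k)\le C$. Hence $|\delta z_k|\le C/\sqrt M$, and

$$
|\nabla L(t_k,z_k)|\le C\sqrt M,\qquad h\sum|\nabla L(t_k,z_k)|\le C+2M\sqrt Q\le C' .
$$

Take any KKT multipliers. The costate of $y$ is $-1$. Denote that of $x$ by $p_k$. Then $p_{N-1}=0$ and, for $k\ge N/2$,

$$
p_{k-1}=p_k+h(\nabla_xg_k^T\lambda_k-\nabla_xL),\qquad\nabla_ug_k^T\lambda_k=\nabla_uL+(e\cdot p_k)F(t_k). \tag{4.5}
$$

By Lemma 3.2 we may suppose, without changing $p$, that $|\lambda_k|\le C(|\nabla L|+|p_k|)$. Gronwall's inequality gives $|p_k|\le C$, and so $|\lambda_k|\le C\sqrt M$.

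For $k<N/2$ we have $\nabla_ug_k^T\lambda_k=0$, hence $\nabla_xg_k^T\lambda_k=0$ by Lemma 3.2. So $p_k$ equals a constant $p_*$ there.

*Step 5: the costate stays away from zero.* By (4.2) and (4.5),

$$
p_k\cdot\delta x_{k+1}-p_{k-1}\cdot\delta x_k=h\big(\nabla L(t_k,z_k)-\nabla g_k^T\lambda_k\big)\cdot\delta z_k+O(h^2).
$$

We have $\psi(\bar z(t_k))=0$, $\lambda_k\cdot g_k=0$ and $\lambda_k\cdot g(\bar z(t_k))\ge0$. Taylor's formula at $z_k$ therefore gives

$$
\big(\nabla L(t_k,z_k)-\nabla g_k^T\lambda_k\big)\cdot\delta z_k\ge\psi(z_k)+(2M-C\sqrt M)|\delta z_k|^2 .
$$

Fix $M$ so that $2M-C\sqrt M\ge C_2$. Summing and using (4.4),

$$
-(p_*\cdot e)\,s\ge\Psi+C_2Q-Ch\ge\pi_*|s|-C_3h .
$$

Fix $G\ge2C_3/\pi_*$. By (4.3), $|p_*\cdot e|\ge\pi_*/2$.

Since $s\to0$, each sign is used at $N/4+o(N)$ nodes of the first half. Wherever $v_k$ and $p_*\cdot e$ have opposite signs, $\Delta_k\ge2G|p_*\cdot e|\ge G\pi_*$. Thus

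$$
\liminf_{N\to\infty}\ h\sum_{k=0}^{N-1}\Delta_k\ge G\pi_*/4
$$

along these $N$, for every choice of multipliers. So (c) fails. □

**Remark 4.2.** Analyticity is used only in Step 1. If $\operatorname{rank}\nabla_ug_I<\operatorname{rank}\nabla g_I$ at a feasible point over $\Omega$, a constant arc with $\beta=0$ will do. So equality of the two ranks is necessary for (c) under the smoothness in (H1) alone.

For affine $g$ there are finitely many active sets, so RC reduces to this equality. It is then the range inclusion of Andreani *et al.* (2020), applied to each active set.

**Example 4.3.** Equality of ranks is not enough in general. On $\Omega=(-1,1)$, let

$$
g=(u_2,\ \ u_2-u_1^3+xu_1,\ \ u_1^2+u_2^2-1).
$$

Where $g_3$ is active, the active $u$-gradients are independent. Elsewhere the direction $(0,-1)$ verifies the Mangasarian–Fromovitz condition.

In the variables $(x,u_1,u_2)$ we have $\nabla(g_2-g_1)=(u_1,x-3u_1^2,0)$. Where $g_1$ and $g_2$ are both active, either $u_1=0$ or $u_1^2=x$. So the two ranks agree at every feasible point. But on the branch $u_1^2=x>0$, inequality (2.3) needs $\kappa\ge1/(2\sqrt x)$. Hence (c) fails.

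## 5. The maximum condition for perturbed multipliers

We now drop RC, controllability and (H3). The multipliers are then allowed to use nearly active constraints. The proof combines a penalization in the spirit of Ekeland (1974) with a rounding of relaxed controls. For a related rounding with finitely many control values, see Sager *et al.* (2012).

**Theorem 5.1.** Assume (H1), (H2) and EB. Let $l$ be locally Lipschitz and $S$ closed. Fix a compact $X\subset\Omega$ and $\varepsilon>0$. There are $C,C_0,h_0>0$ with the following property.

Use Euler's scheme with $h\le h_0$, and replace the endpoint constraint by $\operatorname{dist}(x_N,S)\le\delta$, where $\delta\ge C_0h$. For every $\varepsilon$-local minimizer with states in $X$, there are $\eta\in[0,1]$, $p_k$ and $\lambda_k\le0$, bounded by $C$, that satisfy (2.1) and:

(i) $\eta+|p_N|\ge1/C$;

(ii) $-p_N\in\eta\,\partial l(\hat x)+N_S(\hat s)$ for some $\hat x$ and $\hat s\in S$ with $|\hat x-x_N|\le C\sqrt h$ and $|\hat s-\hat x|\le\delta$;

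(iii) $(\lambda_k)_i=0$ whenever $(g_k)_i<-C\sqrt h$, and $h\sum_k|\nabla_uH_k|\le C\sqrt h$;

(iv) $\Delta_k\le C\sqrt h$ at all but at most $\sqrt N$ nodes.

*Proof.* Let $D_k$ be the compact set of vectors $f(t_k,x_k,u,v)-f_k$ with $v\in V$ and $u\in U(t_k,x_k,v)$. For a small fixed $\sigma_0$, let $Z$ be the compact convex set of all $(\sigma,(\alpha_k,d_k,\omega_k)_k)$ with

$$
0\le\sigma\le\sigma_0,\quad0\le\alpha_k\le1,\quad h\sum_k\alpha_k\le\sigma,\quad d_k\in\alpha_k\operatorname{co}D_k,\quad|\omega_k|\le\sigma .
$$

To a point of $Z$ associate

$$
y_0=0,\qquad y_{k+1}=y_k+h\big(\nabla f_k(y_k,\omega_k)+d_k\big),
$$

$$
r_k=\big|(g_k+\nabla g_k(y_k,\omega_k))^+\big|,\qquad R=h\sum_kr_k .
$$

Both $y_k$ and $r_k$ are $O(\sigma)$. Put

$$
\Phi(x)=\max\{l(x)-l(x_N),\ \operatorname{dist}(x,S)-\delta\}.
$$

We claim that on $Z$

$$
\Phi(x_N+y_N)\ge-C_1(h+\sigma^2+R), \tag{5.1}
$$

with $C_1$ independent of $\delta$.

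By Theorem 2.3, there are $(d_k',\alpha_k')\in(D_k\times\{1\})\cup\{0\}$ such that all partial sums of $(d_k'-d_k,\alpha_k'-\alpha_k)$ are $O(1)$. In particular, $h\sum_k\alpha_k'\le\sigma+Ch$.

Build an admissible triple forward in time. If $\alpha_k'=1$, let $(\tilde u,\tilde v)$ realize $d_k'$, and use $\tilde v$ and the feasible control nearest to $\tilde u$. Otherwise use $v_k$ and the feasible control nearest to $u_k+\omega_k$. The error $e_k=x_k'-x_k-y_k$ satisfies

$$
e_{k+1}=e_k+h(d_k'-d_k)+h\,b_k .
$$

As long as $e_k$ is small, EB gives $|b_k|\le C(|e_k|+\sigma)$ in the first case and $|b_k|\le C(|e_k|+\sigma^2+r_k)$ in the second. Gronwall's inequality yields

$$
|e_k|\le C(h+\sigma^2+R).
$$

For small $\sigma_0$ and $h$, the construction therefore continues to the end and stays within $\varepsilon$ of the minimizer. Optimality gives $\Phi(x_N')\ge0$, and (5.1) follows.

Now minimize $\Phi(x_N+y_N)+2C_1(\sigma^2+R)$ over $Z$. Its value at the origin is zero. Mark a minimizer by asterisks, and put $\hat x=x_N+y_N^*$. By (5.1),

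$$
\sigma^{*2}+R^*\le h,\qquad-2C_1h\le\Phi(\hat x)\le0. \tag{5.2}
$$

Apply the sum and chain rules at this minimizer. They give a subgradient $-p_N\in\partial\Phi(\hat x)$, and subgradients $-\lambda_k$ of $b\mapsto2C_1|b^+|$ at $g_k+\nabla g_k(y_k^*,\omega_k^*)$. Thus $\lambda_k\le0$, $|\lambda_k|\le2C_1$, and the first part of (iii) holds.

Define $p_k$ by (2.1). These vectors are bounded, by Gronwall's inequality. By (2.2), the optimality condition says that the minimizer maximizes over $Z$ the linear function

$$
h\sum_k(p_k\cdot d_k+\nabla_uH_k\cdot\omega_k)-4C_1\sigma^*\sigma .
$$

Let $\Delta^\downarrow$ be the right-continuous step function on $[0,1)$ that lists the defects in decreasing order, on steps of length $h$. For fixed $\sigma$, the maximum of the linear function is

$$
\sigma h\sum_k|\nabla_uH_k|+\int_0^\sigma\Delta^\downarrow-4C_1\sigma^*\sigma .
$$

Its right derivative at $\sigma^*\le\sqrt h<\sigma_0$ is not positive. Hence

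$$
h\sum_k|\nabla_uH_k|+\Delta^\downarrow(\sigma^*)\le4C_1\sqrt h .
$$

At most $\sigma^*/h\le\sqrt N$ defects exceed $\Delta^\downarrow(\sigma^*)$. This proves (iii) and (iv).

Finally, take $C_0=3C_1$. The rule for the subdifferential of a maximum gives

$$
-p_N\in\eta\,\partial l(\hat x)+(1-\eta)\,\partial\operatorname{dist}(\cdot,S)(\hat x).
$$

If $\eta<1$, the second branch of $\Phi$ is active. Then $\operatorname{dist}(\hat x,S)=\delta+\Phi(\hat x)>0$ by (5.2). So the subgradient of the distance is a unit normal to $S$ at a point $\hat s$ nearest to $\hat x$. If $\eta=1$, take any nearest point. This proves (ii), and also $|p_N|\ge1-\eta-C\eta$, which gives (i). □

**Example 5.1.** The exponent $1/2$ cannot be raised in both (ii) and (iv). Let $\alpha=\sum_{i\ge1}3^{-i!}$ and consider

$$
\dot x=v\in\{0,\pm(1,0),\pm(\alpha,1)\},\qquad x^0=(1/2,0),\qquad l=|x_1|+x_2^2,\qquad S=\mathbb R^2,
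$$

with the trivial mixed constraint $u=0$. The discrete endpoints are $(1/2+h(a+b\alpha),hb)$, for integers $a,b$ with $|a|+|b|\le N$.

Let $m$ be large and $q=3^{m!}$. Write $\alpha=P/q+\tau$, where $P/q$ is the $m$th partial sum. Then $P$ is prime to $q$, and $\tau$ is of order $q^{-m-1}$. Choose an odd $N\in[\tau^{-2},\tau^{-2}+2]$.

If $|b|\le1/(4q\tau)$, the cost is at least $h/(4q)$. On the other hand, choose $b$ within $q$ of $1/(2q\tau)$ with $bP\equiv(q-1)/2\pmod q$. For a suitable $a$, the cost is at most

$$
h(q\tau+q^{-2})<h/(4q).
$$

So the second coordinate of an optimal endpoint exceeds $h/(4q\tau)=h^{1/2+o(1)}$ in modulus.

Such an endpoint has $|a|+|b|=N/2+O(\sqrt N)$, so it can be reached with $v_k=0$ at $N/3$ or more nodes. At these nodes $\Delta_k\ge|p_N|/C$. Suppose that (i) and (ii) hold with $|\hat x-x_N|=O(h^\varrho)$ for some $\varrho>1/2$. Then $\eta$ is bounded away from zero and $|p_N|\ge h^{1/2+o(1)}$. Hence these defects are not $O(h^\varrho)$.

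## 6. Concluding remarks

In continuous time, the constant rank and Mangasarian–Fromovitz conditions lead to the same necessary conditions. After discretization they differ. In the setting of Theorem 4.1, the first guarantees that the KKT costate passes the Hamiltonian test to first order in the mesh. Under the second, a global discrete minimizer can fail the test on a whole interval. For analytic autonomous constraints with an error bound, the range condition is exactly the dividing line.

The results concern minimizers that are local in the state. They do not assert that a given solver finds such a minimizer, or that the minimizers converge. However, the proof of Theorem 4.1(ii) uses optimality only in its last inequality. At a $\gamma$-controllable KKT point with $\Delta_j>Cw_j$, it constructs a feasible triple of lower cost.

Three questions are left open. The first is the exact condition for smooth non-analytic constraints, which lies between equality of ranks and RC. The second is a converse for time-dependent constraints. The third is whether Theorem 5.1 extends to pseudospectral schemes.
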